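# Canonical Causal Models with Fixed Mechanisms Can Require Triply Exponentially Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how large a canonical causal model has to be. The classical canonical models fix their structural functions in advance, so that only the exogenous distributions are unknown. We determine the worst-case size of such a model for causal diagrams over $n$ binary variables. To reproduce all interventional distributions exactly,
$$2^{2^{\Theta(n\,3^{n/3})}}$$
states per exogenous variable are necessary and sufficient, whereas $4^n$ suffice if the functions may vary. More generally, suppose that each variable lies in at most $\Delta\le 3^{n/3}$ maximal confounded cliques and that a total variation error $\epsilon\le 1/4$ is allowed. The double logarithm of the worst-case size is then $\Theta(\min\{n\Delta,\ n+\log\log(1/\epsilon)\})$. The same construction shows that, in the worst case, a polynomial program describing the interventional distributions exactly needs doubly exponentially many variables, unless its degree or its number of constraints is triply exponential. The lower bounds for exact representations also hold for observational distributions alone, with $3^{n/6}$ in place of $3^{n/3}$.

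## 1. Introduction

This paper concerns the models that are used to bound causal effects. When a causal diagram and an observational distribution do not determine an effect, one looks for its range over all compatible structural causal models (Robins, 1989; Manski, 1990). The unobserved variables of these models have arbitrary domains. The search therefore begins by passing to a *canonical* family, which is explicit and still generates every distribution that the diagram allows.

The prototype is the response-function model of (Balke & Pearl, 1994). Its structural functions are written down once, before any data are seen, and its only unknowns are the probabilities of the exogenous states. We call such a model a *template*. Templates turn bounding problems into linear or multilinear programs, and they are the input to credal-network and EM methods (Duarte et al., 2024; Zaffalon et al., 2023). A recent criterion for when the program is linear appears in (Bellot, 2026).

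(Zhang & Bareinboim, 2021, Thm. 1) showed that the response-function template is complete whenever every c-component is a clique. For $n$ binary variables it has fewer than $2^{2^n}$ states. For other diagrams they placed one exogenous variable on each maximal confounded clique, gave it a countable domain, and wrote each structural function as a countable sum over rectangles. Finite domains are enough by Carathéodory's theorem (Rosset et al., 2018; Fraser, 2020; Zhang et al., 2022), but in those results the structural functions depend on the model being represented. For diagrams with a running intersection property, (Evans, 2018) keeps the functions fixed by letting each latent variable store functions of other latent variables. Each step of that recursion can exponentiate the size.

These results leave open how small a complete template can be, and whether a different parametrization would be much smaller. The nearest lower bound we know is that of (Boushehrian et al., 2026): closed-form bounds and inequalities for the instrumental variable model need exponentially many terms in the size of the outcome's domain.

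We answer both questions for the worst case over binary diagrams. Our contributions are the following. (1) We determine the size of the smallest complete template, up to a constant factor in its double logarithm, for every clique degree and every error up to $1/4$. For exact templates it is triply exponential in $n$. (2) We show that the countable sums of (Zhang & Bareinboim, 2021) can be cut to $2^{O(n3^{n/3})}$ terms, and that this order of the exponent is optimal. (3) We prove a lower bound for every exact polynomial description of the interventional distributions, whatever its parameters mean. (4) We extend the exact lower bounds for templates and polynomial descriptions to observational distributions, with a smaller top exponent. All proofs are in the Appendix.

### 1.1. Preliminaries

Logarithms are to base 2. A causal diagram $\mathcal G$ has a set $\boldsymbol V$ of $n$ nodes, acyclic directed arrows, and bi-directed arrows. Its variables are binary, except in one example in Sec. 2. A *c-clique* is a set of nodes that are pairwise joined by bi-directed arrows; a single node counts as one. The *clique degree* $\Delta(\mathcal G)$ is the largest number of maximal c-cliques that contain one node. There are at most $3^{n/3}$ maximal c-cliques (Moon & Moser, 1965), so $\Delta(\mathcal G)\le 3^{n/3}$.

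A structural causal model (SCM) of $\mathcal G$ has one exogenous variable $R_C$ for each maximal c-clique $C$. These variables are independent and have arbitrary domains. Each node is given by a measurable function $v\leftarrow f_V(pa_V,r_V)$, where $r_V=(r_C)_{C\ni V}$. Functions may ignore arguments. This form loses no generality: the children of any exogenous variable form a c-clique, so the variable can be absorbed into some $R_C$.

Let $p(M)\in[0,1]^{4^n}$ list the probabilities $P_M(\boldsymbol v\mid\mathrm{do}(\boldsymbol x))$ for all $\boldsymbol X\subseteq\boldsymbol V$ and $\boldsymbol v\in\{0,1\}^n$, where $\boldsymbol x$ is the restriction of $\boldsymbol v$ to $\boldsymbol X$. Two SCMs are *do-equivalent* if these vectors agree. We write $\mathrm{dist}(M,M')$ for the largest total variation distance between their distributions under a common intervention, including the empty one.

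## 2. Templates for Causal Diagrams

We first isolate the part of a canonical model that does not depend on the data.

**Definition 1** (Template). A *template* for $\mathcal G$ consists of a finite domain $\Omega_C$ for each $R_C$ and a structural function for each node. Its *size* is $\max_C|\Omega_C|$. An *instance* is an SCM obtained by choosing a distribution on each $\Omega_C$, with zero probabilities allowed.

**Definition 2** (Completeness). A template is *$\epsilon$-complete* if every SCM of $\mathcal G$ is within distance $\epsilon$ of one of its instances. The least size of such a template is $\kappa_\epsilon(\mathcal G)$. The maximum of $\kappa_\epsilon(\mathcal G)$ over binary diagrams with $n$ nodes and clique degree at most $\Delta$ is $\kappa_\epsilon(n,\Delta)$.

For $\epsilon=0$, this says that the instances completely characterize the diagram in the sense of (Zhang & Bareinboim, 2021).

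As an example, take $A\leftrightarrow Y\leftrightarrow A'$, where $A,A'$ have $a$ values each and $Y$ is binary. If the functions may vary, $2a^2$ states suffice (Zhang et al., 2022). A $0$-complete template of size $N$, however, must handle every table $g$, with $A,A'$ uniform and $Y=g(A,A')$. In an instance that does so, pick one exogenous state of positive probability for each value of $A$, and one for each value of $A'$. By independence, $f_Y$ equals $g$ on all pairs of these states. So $2a$ states determine $g$, which gives $N^{2a}\ge 2^{a^2}$ and $N\ge 2^{a/2}$. This is the counting argument for universal graphs (Moon, 1965).

### 2.1. A Simple Complete Template

Our upper bound combines two facts. The first is the Carathéodory argument of (Rosset et al., 2018; Zhang et al., 2022).

**Lemma 1.** *Every SCM of $\mathcal G$ is do-equivalent to an instance of some template of size $4^n$.*

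**Lemma 2.** *Given $J$ templates for $\mathcal G$ of size at most $N$, there is one template of size at most $JN$ that has an instance do-equivalent to each of their instances.*

Merging all templates of size $4^n$, or only enough of them to form a net, gives the following.

**Theorem 1.** *For every binary diagram $\mathcal G$ with $n$ nodes and every $0<\epsilon\le 1/4$,*
$$\log\kappa_0(\mathcal G)\le 2^{5n\Delta(\mathcal G)},\qquad \log\kappa_\epsilon(\mathcal G)\le 4^n\log\lceil 2^n/\epsilon\rceil+2n .$$

## 3. A Matching Lower Bound

In the example above, the table $g$ was visible in the support of the distribution. Binary diagrams have only doubly exponentially many support patterns, so that argument cannot reach a third exponential. We will instead store $g$ in the binary digits of a single probability. The other probabilities will force every matching model to compute $g$ on exponentially many independent arguments.

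Fix integers $d\ge3$ and $1\le k\le d$, and put
$$t=3^k,\qquad S=\lfloor(4/3)^d\rfloor,\qquad m=t(S-1),\qquad L=S^t .$$
We index the arguments of $g$ by $c\in\{0,\dots,t-1\}$ and write $c_1,\dots,c_k$ for the ternary digits of $c$.

**Definition 3.** The diagram $\mathcal G_{d,k}$ has $3d+14$ binary nodes:

1. The *address nodes* are $W_{j,a}$, for rows $1\le j\le d$ and columns $a\in\{0,1,2\}$, together with two *phase nodes*. They have no parents. The $W_{j,a}$ with $j\le k$ are called *guards*.
2. Three nodes $A,A',B$ each have all address nodes as parents.
3. Three *registers* $H_0,H_1,H_2$ consist of three nodes each. The parents of each node of $H_a$ are the $W_{j,a'}$ with $a'\ne a$.

Any two nodes among the guards, $A,A',B$ and the registers are joined by a bi-directed arrow, unless they are guards in the same row or both belong to $\{A,A',B\}$. There are no other bi-directed arrows.

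Apart from singletons, a maximal c-clique consists of the registers, the guards $W_{1,c_1},\dots,W_{k,c_k}$ for some $c$, and one of $A,A',B$. We call its exogenous variable $R_c$, $R'_c$ or $R''_c$, respectively. The clique degree is $3t$. Node $A$ reads only the variables $R_c$, node $A'$ only the $R'_c$, and node $B$ only the $R''_c$. Guard $W_{j,a}$ reads $R_c,R'_c,R''_c$ exactly when $c_j=a$.

We query the diagram at addresses $z_0,\dots,z_m$. Choose $\sigma_0,\dots,\sigma_{m+2}\in\{0,1\}^d$ so that the ordered pairs $(\sigma_{i+1},\sigma_{i+2})$, $0\le i\le m$, are distinct. Since $m+1\le tS\le4^d$, an Euler tour of the complete digraph with loops on $\{0,1\}^d$ provides such a sequence (de Bruijn, 1946). Address $z_i$ puts $\sigma_l$ in column $l\bmod 3$ for $l=i,i+1,i+2$, and writes $i\bmod3$ in the phase nodes. These addresses are distinct.

In any SCM, let $A_i,A'_i,B_i$ be the responses of $A,A',B$ to $z_i$. Let $Q_i\in\{0,1\}^3$ be the response of register $H_{i\bmod3}$ to $z_i$. All of these are functions of the exogenous variables. That register receives the same input $(\sigma_{i+1},\sigma_{i+2})$ at $z_i$ and at $z_{i+1}$. Hence $Q_i$ carries three bits from one intervention to the next. The symbol $W_{j,a}$ will also denote the value that this guard takes without intervention.

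**Lemma 3.** *Fix $i$, and omit $Q_{i-1}$ if $i=0$.*

1. *The probability of an event determined by $(A_i,A'_i,B_i,Q_{i-1},Q_i)$ is a linear function of $p(M)$. It differs by at most $\epsilon$ between SCMs at distance at most $\epsilon$.*
2. *For a guard $W$, the same holds for events determined by $(W,A_i,A'_i,B_i)$, with $3\epsilon$ in place of the bound $\epsilon$.*

The second part lets the same nodes serve as guards and as addresses. This reuse is what attains the Moon–Moser exponent.

### 3.1. Causal Models That Store a Truth Table

Identify the steps $i=1,\dots,m$ with the pairs $(c,s)$, where $0\le c<t$ and $1\le s<S$, in lexicographic order. Let $\mu_c$ be the distribution on $\{0,\dots,S-1\}$ with $\mu_c(s)\propto2^{sS^c}$. The product of these distributions is
$$\mu(\xi)=\frac{2^{\langle\xi\rangle}}{2^L-1},\qquad\text{where }\langle\xi\rangle=\sum_c\xi_cS^c\in\{0,\dots,L-1\}.$$
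For $g:\{0,\dots,S-1\}^t\to\{0,1\}$, put $\mu(g)=\sum_\xi g(\xi)\mu(\xi)$. The binary digits of $(2^L-1)\mu(g)$ are the truth table of $g$. Therefore
$$g\ne g'\quad\Longrightarrow\quad|\mu(g)-\mu(g')|>2^{-L}.\tag{1}$$

**Definition 4.** For each such $g$, the SCM $M_g$ of $\mathcal G_{d,k}$ is defined as follows.

1. $R_c=\xi_c$ and $R'_c=\xi'_c$ have distribution $\mu_c$.
2. $A_0=g(\xi)$ and $A_{(c,s)}=\mathbb 1\{\xi_c\ge s\}$. The $A'_i$ are defined from $\xi'$ in the same way.
3. $Q_i=(A_i,A'_i,b_i)$, where $b_0=A_0\oplus A'_0$ and $b_i=b_{i-1}\mathbb 1\{A_i=A'_i\}$.
4. Each guard $W=W_{j,a}$ has an independent *pointer* $I_W$, uniform over the steps $(c,s)$ with $c_j=a$. The pointer is stored in one variable $R''_c$ with $c_j=a$. The guard's value is $A_{I_W}\oplus A'_{I_W}$.
5. For $i=(c,s)$, $B_i=1$ exactly when the pointers of $W_{1,c_1},\dots,W_{k,c_k}$ all equal $i$.

All unspecified responses are $0$.

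Each node uses only exogenous variables available to it. No input is assigned two responses, because the addresses are distinct and so are the pairs $(\sigma_{i+1},\sigma_{i+2})$.

Every $M_g$ satisfies the following conditions with probability one.

- **(C1)** $Q_0=(A_0,A'_0,A_0\oplus A'_0)$. For $i=(c,s)$, if $Q_{i-1}=(a,a',b)$, then $Q_i=(A_i,A'_i,b\,\mathbb 1\{A_i=A'_i\})$. If in addition $s\ge2$, then $A_i\le a$ and $A'_i\le a'$.
- **(C2)** The last bit of $Q_m$ is $0$.
- **(C3)** For $i=(c,s)$ and $j\le k$, if $B_i=1$ then $W_{j,c_j}=A_i\oplus A'_i$.

Condition (C2) holds because $\xi=\xi'$ implies $g(\xi)=g(\xi')$. For $i=(c,s)$ we also have
$$P(A_i=1)=P(A'_i=1)=\sum_{s'\ge s}\mu_c(s'),\qquad P(B_i=1)=(3/m)^k.\tag{2}$$
None of these requirements mentions $g$. The next lemma shows that any model meeting them must nevertheless contain a whole truth table.

**Lemma 4** (Rigidity). *Let $M$ be an instance of a template for $\mathcal G_{d,k}$, and let $0\le\eta\le2^{-3L}$. Suppose that (C1)–(C3) hold with probability one, and that each probability in Eq. (2) is within $\eta$ of its stated value. Then there is a function $g$ such that:*

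1. *$|P(A_0=1)-\mu(g)|\le L\eta$.*
2. *Each $R_c$ has states $r_{c,0},\dots,r_{c,S-1}$ such that $f_A(z_0,r_{0,s_0},\dots,r_{t-1,s_{t-1}})=g(s_0,\dots,s_{t-1})$ for all arguments.*

The guards force the $c$-th argument to depend on $R_c$ alone. Their pointers act as questions supplied by an independent source, an idea from (Fritz, 2012). The registers compare $A$ with the independent node $A'$, which prevents $A_0$ from using any randomness beyond its arguments. Counting the choices in Part 2 now bounds the size of a template.

**Lemma 5.** *If $0\le\epsilon\le2^{-16tL}$, then $\log\kappa_\epsilon(\mathcal G_{d,k})\ge S^{t-1}/t$.*

This yields our main result. For $\epsilon=0$, read $\log\log(1/\epsilon)$ as $\infty$.

**Theorem 2.** *For all sufficiently large $n$, all integers $1\le\Delta\le3^{n/3}$ and all $0\le\epsilon\le1/4$,*
$$\log\log\kappa_\epsilon(n,\Delta)=\Theta\big(\min\{n\Delta,\ n+\log\log(1/\epsilon)\}\big),$$
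*with absolute implied constants. In particular, the maximum of $\kappa_0(\mathcal G)$ over binary diagrams with $n$ nodes is $2^{2^{\Theta(n3^{n/3})}}$.*

Thm. 2 also limits families whose functions vary but have short descriptions. A canonical causal model in (Zhang & Bareinboim, 2021, Def. 6) has functions of the form
$$f_V(pa_V,r_V)=\sum_l h_{V,l}(pa_V)\prod_{C\ni V}r^{(l)}_{V,C},\tag{3}$$
where the $r^{(l)}_{V,C}$ are bits of $R_C$ and at most one product is nonzero.

**Corollary 1.** *In the worst case over SCMs of binary diagrams with $n$ nodes, the least number of terms per node in a do-equivalent model of the form (3) is $2^{\Theta(n3^{n/3})}$. The same holds for the least total size of Boolean circuits computing the functions of a do-equivalent model, where each exogenous variable is a bit string with an arbitrary distribution.*

## 4. Lower Bounds for Polynomial Programs and Observational Data

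One could try to escape Thm. 2 with real parameters, such as stochastic kernels or the weights of a ReLU network. One could also eliminate the exogenous variables and list the inequalities that the diagram implies, as (Sachs et al., 2026) do for a class of diagrams. The next definition allows both auxiliary real parameters and explicit lists of inequalities.

**Definition 5.** A *polynomial description* of a set $\mathscr P$ with format $(v,q,D)$ is a subset of $\mathbb R^v$ whose projection onto its initial coordinates is $\mathscr P$. The subset must be defined by a Boolean combination of sign conditions on $q\ge1$ real polynomials of degree at most $D$, where $D\ge1$.

Let $\mathscr P(\mathcal G)$ be the set of vectors $p(M)$ over all SCMs of $\mathcal G$. By Lem. 4 with $\eta=0$, an affine section of $\mathscr P(\mathcal G_{d,k})$ has at least $2^L$ connected components. Counting components, as in (Ben-Or, 1983), gives the following.

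**Theorem 3.** *For every binary diagram with $n$ nodes, $\mathscr P(\mathcal G)$ has a polynomial description with $v,q,D\le2^{O(n\Delta(\mathcal G))}$. For all sufficiently large $n$, there is a binary diagram with $n$ nodes for which every polynomial description of $\mathscr P(\mathcal G)$ satisfies*
$$v\log(16qD)\ge2^{\Omega(n3^{n/3})}.$$

The upper bound is essentially the program of (Zhang et al., 2022). Its worst-case size is thus optimal up to a polynomial, once the domains of Lem. 1 are used. A description without auxiliary variables has $v=4^n$. So, for these diagrams, a complete list of polynomial constraints has triply exponential length or degree.

So far the lower bounds have used interventional distributions. Giving the address its own nodes removes this need, at the price of about twice as many nodes.

**Theorem 4.** *For all sufficiently large $n$, there is a binary diagram with $n$ nodes such that:*

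1. *Every template whose instances reproduce all strictly positive observational distributions of the diagram has size at least $2^{2^{\Omega(n3^{n/6})}}$.*
2. *Every polynomial description of the set of its observational distributions satisfies $v\log(16qD)\ge2^{\Omega(n3^{n/6})}$.*

For any smaller template, some strictly positive distribution is compatible with the diagram but makes the bounding program infeasible. Such a template cannot give sharp bounds on all inputs, whichever effect is queried.

## 5. Conclusion

We determined how far canonical models with fixed mechanisms can be compressed for binary diagrams. In the worst case, an exact template needs $2^{2^{\Theta(n3^{n/3})}}$ states, and an exact polynomial program has doubly exponential size. The third exponential is a cost of very high precision: by Thm. 1, doubly exponential templates suffice whenever $\log\log(1/\epsilon)=O(n)$. We have not determined $\kappa_0(\mathcal G)$ diagram by diagram, nor whether $3^{n/6}$ in Thm. 4 can be raised to $3^{n/3}$.

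## Appendix: Proofs

### A. Proofs for Section 2

**Proof of Lemma 1.** Fix a clique $C$, and let $M^r$ be $M$ with $R_C$ frozen at $r$. By independence, $p(M)=\mathbb E[p(M^{R_C})]$. The mean of a bounded random vector lies in the convex hull of its values. By normalization, these values lie in an affine space of dimension less than $4^n$. Carathéodory's theorem therefore writes $p(M)$ as a convex combination of $4^n$ vectors $p(M^r)$. Use its weights as the new distribution of $R_C$. This preserves $p(M)$ and leaves the other exogenous variables unchanged. Repeat for each clique. ∎

**Proof of Lemma 2.** Let each domain be the disjoint union of the $J$ given domains. If all exogenous arguments of a node come from template $j$, apply the function of template $j$. Otherwise output $0$. This is well defined because every node has at least one exogenous argument. An instance of template $j$ is recovered by supporting every exogenous distribution on its $j$-th part. ∎

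**Proof of Theorem 1.** Write $\Delta=\Delta(\mathcal G)$. With all domains equal to $\{1,\dots,4^n\}$, each structural function has at most $2^n4^{n\Delta}$ inputs. There are thus at most $2^{n2^n4^{n\Delta}}$ such templates. Lems. 1 and 2 give
$$\log\kappa_0(\mathcal G)\le n2^n4^{n\Delta}+2n\le2^{5n\Delta}.$$

For $\epsilon>0$, divide $[0,1]^{4^n}$ into $\lceil2^n/\epsilon\rceil^{4^n}$ equal cubes. SCMs whose vectors share a cube are at distance at most $\epsilon$. Choose one SCM for each cube that contains some $p(M)$, apply Lem. 1 to it, and merge the resulting templates by Lem. 2. ∎

### B. Proofs for Section 3

Since $t\ge3$ and $S\ge2$, we have $L\ge8$, $m\le tS\le L$ and $k\le t\le\log L$. Consequently,
$$3t\le2^{L-1},\qquad(3/m)^k\ge2^{-(\log L)^2}\ge2^{-2L},\qquad\mu_c(s)>2^{-L}.\tag{4}$$
The last inequality holds because every atom of $\mu$ exceeds $2^{-L}$.

**Proof of Lemma 3.** Set all address nodes to $z_i$. The nodes $A,A',B$ and the registers $H_{(i-1)\bmod3},H_{i\bmod3}$ then take the values $A_i,A'_i,B_i,Q_{i-1},Q_i$. This proves Part 1.

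For Part 2, let $w$ be the entry of $z_i$ at $W$, and let $E$ be an event determined by $(A_i,A'_i,B_i)$. Set all address nodes except $W$ as in $z_i$. As $W$ has no parents, its value is unaffected, and on $\{W=w\}$ the address is $z_i$. So $P(W=w,E)$ is the probability of an event under this intervention.

Because $W$ is binary, every event in Part 2 has the form $\{W=w,E\}\cup\{W\ne w,E'\}$. Its probability is
$$P(W=w,E)+P(E')-P(W=w,E'),$$
and each of the three terms is an interventional probability. This is the usual subtraction for a binary treatment (Pearl, 2000). ∎

**Proof of Lemma 4.** Delete all states of probability zero. By independence, (C1)–(C3) now hold at every point of the product of the domains. Define
$$\xi_c=\sum_{s=1}^{S-1}A_{(c,s)},\qquad\xi'_c=\sum_{s=1}^{S-1}A'_{(c,s)}.$$

*Step 1: consequences of the registers.* By (C1), the first two bits of $Q_i$ are $A_i,A'_i$. Hence $A_{(c,s)}$ is nonincreasing in $s$, so $A_{(c,s)}=\mathbb 1\{\xi_c\ge s\}$. The same holds for $A'$. By induction on $i$, the last bit of $Q_m$ is $(A_0\oplus A'_0)\mathbb 1\{\xi=\xi'\}$. Condition (C2) gives
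$$\xi=\xi'\quad\Longrightarrow\quad A_0=A'_0.\tag{5}$$

*Step 2: $\xi_c$ depends only on $R_c$.* Fix $i=(c,s)$. By Eq. (4), $P(B_i=1)\ge2^{-2L}-\eta>0$. Freeze the variables $R''_0,\dots,R''_{t-1}$ at values with $B_i=1$. Freeze $R'_0,\dots,R'_{t-1}$ arbitrarily, which makes $A'_i$ constant. Neither operation affects $A_i$, which is a function of $R_0,\dots,R_{t-1}$.

By (C3), for each $j\le k$ this function equals $W_{j,c_j}\oplus A'_i$. It therefore does not depend on any $R_{\tilde c}$ with $\tilde c_j\ne c_j$. Every $\tilde c\ne c$ differs from $c$ in some digit. Since the domain is a product, $A_i$ is a function of $R_c$ alone, and so is $\xi_c$. Symmetrically, $\xi'_c$ is a function of $R'_c$ alone.

*Step 3: the distribution of $\xi$.* By Step 1 and Eq. (2), each point probability of $\xi_c$ and of $\xi'_c$ is within $2\eta$ of that of $\mu_c$. As $2\eta<2^{-L}$, Eq. (4) shows that each of these variables takes all $S$ values. By Step 2, the coordinates of $\xi$ are independent, as are those of $\xi'$. So both vectors take all $L$ values. Moreover, the distribution of $\xi$ is within $tS\eta\le L\eta$ of $\mu$ in total variation.

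*Step 4: $A_0$ is a function of $\xi$.* Take two values of $(R_c)_c$ that give the same $\xi$. By Step 3, some value of $(R'_c)_c$ gives $\xi'=\xi$. By Eq. (5), both values of $A_0$ equal the resulting value of $A'_0$. Hence $A_0=g(\xi)$ for a function $g$.

Part 1 now follows from Step 3. For Part 2, let $r_{c,s}$ be any remaining state of $R_c$ with $\xi_c=s$. ∎

**Proof of Lemma 5.** Take an $\epsilon$-complete template of size $N$. We may assume $N\le2^L$, since otherwise the claim holds. Fix $g$ and an instance $M$ with $\mathrm{dist}(M,M_g)\le\epsilon$. Only the $3t$ variables $R_c,R'_c,R''_c$ affect the events considered below.

Call a state of one of these variables *heavy* if its probability is at least $2^{-5L}$. By Eq. (4), the probability that some variable is not heavy is at most $3tN2^{-5L}\le2^{-3L-1}$. Let $M^*$ be the instance obtained by conditioning each variable on being heavy.

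Each individual requirement in (C1)–(C3) concerns one of the tuples in Lem. 3, and it never fails in $M_g$. It therefore fails in $M$ with probability at most $3\epsilon<2^{-15tL}$. But every joint value of heavy states has probability at least $2^{-15tL}$ in $M$. So no requirement fails at such a value, and (C1)–(C3) hold with probability one in $M^*$.

By Lem. 3, the probabilities of $A_i=1$, $A'_i=1$ and $B_i=1$ differ between $M^*$ and $M_g$ by at most $\epsilon+2^{-3L-1}\le2^{-3L}$. Apply Lem. 4 to $M^*$ with $\eta=2^{-3L}$, and call the resulting function $g'$. Since $P_{M_g}(A_0=1)=\mu(g)$,
$$|\mu(g')-\mu(g)|\le(L+1)2^{-3L}<2^{-L}.$$
By Eq. (1), $g'=g$.

Thus each of the $2^L$ functions $g$ is obtained from the one fixed function $f_A$ by choosing $tS$ states $r_{c,s}$. There are at most $N^{tS}$ such choices. Hence $\log N\ge L/(tS)=S^{t-1}/t$. ∎

Adding isolated nodes to $\mathcal G_{d,k}$ changes none of these arguments. We do so below to obtain exactly $n$ nodes.

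**Proof of Theorem 2.** Put $\Lambda=\min\{n\Delta,\ n+\log\log(1/\epsilon)\}$. The upper bound $O(\Lambda)$ follows from Thm. 1 and $\kappa_\epsilon\le\kappa_0$. For the lower bound there are two cases.

*Case 1: $\Lambda\le3^7n$.* Take a node $Y$ with $n-1$ parents, in a diagram without bi-directed arrows. A template of size $N$ offers at most $N$ response functions for $Y$. Let $h$ be any Boolean function of the parents. If the template is $1/4$-complete, some mixture of its response functions disagrees with $h$ with probability at most $1/4$ at every input. By averaging, one of them disagrees with $h$ on at most a quarter of the $2^{n-1}$ inputs.

By Hoeffding's inequality, a fixed function is this close to at most a fraction $\exp(-2^{n-1}/8)$ of all $h$. So $N\ge\exp(2^{n-4})$, and $\log\log N\ge n-4=\Omega(\Lambda)$.

*Case 2: $\Lambda>3^7n$.* Let $d=\lfloor(n-14)/3\rfloor$, and let $t=3^k$ be the largest power of $3$ with $t\le\Lambda/(3^6n)$. Then $k\ge1$ and $tn>\Lambda/3^7$. Also
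$$t\le\Delta/3^6\le3^{n/3-6}\le3^d,$$
so $k\le d$ and the clique degree $3t$ is at most $\Delta$.

For large $n$ we have $n/8\le\log S\le n/7$. Therefore
$$\log(16tL)\le4+\log t+tn/7\le tn\le\Lambda-n\le\log\log(1/\epsilon).$$
Lem. 5 applies and gives
$$\log\log\kappa_\epsilon(n,\Delta)\ge(t-1)\log S-\log t=\Omega(tn)=\Omega(\Lambda).$$

The last assertion of the theorem is the case $\epsilon=0$, $\Delta=\lfloor3^{n/3}\rfloor$. ∎

**Proof of Corollary 1.** By Lem. 1, we may assume that $r_V$ has at most $4^{n\Delta(\mathcal G)}$ joint values. Use one term of Eq. (3) for each joint value, with $r^{(l)}_{V,C}$ indicating that $R_C$ agrees with the $l$-th of them. This proves the upper bound on terms. A model with $\rho$ terms per node has circuits of total size $\rho2^{O(n)}$. This proves the upper bound for circuits, and reduces the lower bound on terms to the one for circuits.

Take a diagram that maximizes $\kappa_0$. Suppose that all of its SCMs have do-equivalent models with circuits of fan-in two and total size at most $s$, counting inputs. We may assume $s\ge2^n$. After discarding unread bits and padding, each exogenous variable is a string of $s$ bits. There are $2^{O(s\log s)}$ such systems of circuits, and each is a template of size $2^s$. Lem. 2 gives $\log\kappa_0=O(s\log s)$. Thm. 2 then gives $s\ge2^{\Omega(n3^{n/3})}$. ∎

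### C. Proofs for Section 4

We use the following bound (Basu et al., 2005). For $q$ real polynomials of degree at most $D$ in $v$ variables, the total number of connected components of the realizations of all sign conditions is at most
$$D(2D-1)^{v-1}\sum_{j=0}^{v}\binom qj4^j\le(16qD)^v.\tag{6}$$

**Proof of Theorem 3.** For the upper bound, use the domains of Lem. 1. Introduce nonnegative variables $\theta_{C,r}$ with $\sum_r\theta_{C,r}=1$ for each $C$. For each entry of each structural function, introduce a variable $y$ with $y^2=y$. Every coordinate of $p(M)$ is a sum, over joint exogenous states, of $\prod_C\theta_{C,r_C}$ times one factor $y$ or $1-y$ for each node that is not intervened on. There are at most $n\Delta(\mathcal G)$ maximal c-cliques, so $v,q,D\le2^{O(n\Delta(\mathcal G))}$.

For the lower bound, take $\mathcal G=\mathcal G_{d,d}$ with $d=\lfloor(n-14)/3\rfloor$, so that $\log L=\Omega(n3^{n/3})$. Require that Eq. (2) holds and that each requirement in (C1)–(C3) fails with probability zero. By Lem. 3, these are linear equations in $p(M)$. Let $\mathcal A$ be the affine space they define.

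The space $\mathcal A$ contains every $p(M_g)$. Conversely, Lem. 1 and Lem. 4 with $\eta=0$ show that every point of $\mathscr P(\mathcal G)\cap\mathcal A$ has $P(A_0=1)=\mu(g)$ for some $g$. The linear function $P(A_0=1)$ thus takes exactly $2^L$ values on this intersection.

Now take any polynomial description, and intersect it with the preimage of $\mathcal A$ under the projection. A continuous function takes exactly $2^L$ values on the resulting set, so the set has at least $2^L$ connected components. It is also a union of realizations of sign conditions on $q$ polynomials of degree at most $D$, within an affine space of dimension at most $v$. Eq. (6) gives $v\log(16qD)\ge L$. ∎

**Proof of Theorem 4.** Let $d=k=\lfloor(n-14)/6\rfloor$, so that $\log L=\Omega(n3^{n/6})$. In $\mathcal G_{d,d}$, split each $W_{j,a}$ into two nodes. One is a guard and keeps the bi-directed arrows. The other is an address node and keeps the directed arrows. The new diagram has $6d+14$ nodes, and we pad it to $n$. Define $M_g$ as before, except that the address nodes are now independent fair bits.

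In every SCM of this diagram, the address is independent of all $R_c,R'_c,R''_c$. Suppose that it is uniform. Conditioning the observational distribution on the address $z_i$ then gives the joint distribution of the guards and $(A_i,A'_i,B_i,Q_{i-1},Q_i)$, as a linear function of the observational probabilities. Lem. 4 holds unchanged, because its proof uses only which exogenous variables each node reads.

For Part 2, repeat the lower bound of Thm. 3, adding to $\mathcal A$ the linear equations that make the address uniform.

For Part 1, flip the output of each structural function of $M_g$ independently with probability $\gamma\in(0,1)$. Each flip can be stored in an exogenous variable of its node, so this is an SCM of the same diagram. Its observational distribution is strictly positive and tends to that of $M_g$ as $\gamma\to0$.

The observational distributions of a template form a compact set, since they are a continuous image of a product of simplices. A template as in Part 1 therefore reproduces the observational distribution of every $M_g$ exactly. An instance that does so satisfies (C1)–(C3), Eq. (2) and $P(A_0=1)=\mu(g)$. By Lem. 4 with $\eta=0$ and Eq. (1), $g$ is obtained from $f_A$ by choosing $tS$ states. The size $N$ of the template thus satisfies $N^{tS}\ge2^L$, and
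$$\log\log N\ge(t-1)\log S-\log t=\Omega(n3^{n/6}).\qquad∎$$
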